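# An Exponential Cost of Reevaluation at Every Constant Noise Level 0 < p < 1: NSGA-II on LOTZ under One-Bit Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Under noise, a multi-objective evolutionary algorithm can keep the first fitness value of each solution or reevaluate it in every generation. A recent study compared these strategies for NSGA-II on LOTZ under one-bit prior noise. It showed that keeping the first value gives polynomial expected runtime for noise levels $p=O(1/\log n)$, and left constant noise open. We settle this case in the same setting: population size $2n+2$, stable sorting and a constant crossover probability in $(0,1)$. For every constant $p\in(0,1)$, the expected runtime from uniform initialization is polynomial without reevaluation and $e^{\Omega(n)}$ with it. The degree of our polynomial depends on $p$. For small constant $p$ the bound is $O(n^3)$ generations, improving the earlier $O(n^4)$. We also extend the range in which reevaluation needs $O(n^2)$ expected generations from $p\le c/n^2$ to $p\le c/n$, for a small constant $c$. Once one Pareto-optimal solution is present, $O(n^2)$ generations suffice with probability close to one even for $p\le c/\sqrt n$.

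## 1 Introduction

Multi-objective evolutionary algorithms (MOEAs) such as NSGA-II (Deb et al., 2002) search for a whole set of optimal trade-offs in one run. Their runtime analysis began with simple algorithms (Laumanns et al., 2004) and now includes NSGA-II itself (Bian & Qian, 2022; Zheng & Doerr, 2023). When evaluations are noisy, an implementation must decide whether surviving solutions are evaluated again. Doing so removes old errors but creates new ones.

For simple algorithms, this choice is known to matter. With reevaluation, the (1+1) EA optimizes LeadingOnes in polynomial time only for noise levels $O(\log n/n^2)$ (Sudholt, 2021). Without it, constant noise is tolerated (Antipov & Doerr, 2025). Guarantees for MOEAs under prior noise are weaker, since many optimal solutions must be held at the same time. For SEMO on OneMinMax, Dinot et al. (2023) proved efficiency up to noise of order $1/n$ without reevaluation and $1/n^2$ with it. Dang et al. (2023) treated NSGA-II at constant noise probabilities, but in a posterior noise model.

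The closest work is Anonymous (2027), which compared both strategies for NSGA-II on LOTZ. It separated polynomial from superpolynomial runtime for noise levels between $\omega(\sqrt{\log n/n})$ and $\delta/\log n$, for a small constant $\delta$. It left open the runtime without reevaluation at constant noise, the gap between its bounds for reevaluation, and the effect of larger populations and other tie-breaking rules. We resolve the first question and make progress on the others.

- **No reevaluation.** The expected runtime is polynomial whenever $p$ is bounded away from 1. It is $O(n^3)$ when $p$ is below a small constant (Theorem 1).
- **Reevaluation at low noise.** The expected runtime is $O(n^2)$ for $p\le c/n$. From a population containing one Pareto-optimal solution, $O(n^2)$ generations suffice with probability close to one for $p\le c/\sqrt n$ (Theorem 2).
- **Reevaluation at constant noise.** From uniform initialization, the runtime is exponential for every constant $p\in(0,1]$. This holds for every linear population size and every tie-breaking rule (Theorem 3).

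**Table 1:** Runtime in generations for population size $2n+2$ and constant crossover probability in $(0,1)$. The constants $\delta,c,p_{\max}$ are small. Lower bounds assume uniform initialization.

| Setting | Anonymous (2027) | This paper |
|---|---|---|
| No reevaluation | $O(n^4)$ for $p\le\delta/\log n$ | $O(n^3)$ for $p\le c$; polynomial for $p\le1-\Omega(1)$ |
| Reevaluation, any start | $O(n^2)$ for $p\le c/n^2$ | $O(n^2)$ for $p\le c/n$ |
| Reevaluation, one optimum present | as above | $O(n^2)$ with probability 0.99 for $p\le c/\sqrt n$ |
| Reevaluation, lower bound | $e^{\Omega(p^2n)}$ for $C/\sqrt n\le p\le p_{\max}$ | $e^{\Omega(n)}$ for every constant $p\in(0,1]$ |

## 2 Preliminaries

We use the model and terminology of Anonymous (2027).

### 2.1 LOTZ and Pareto Dominance

For $x\in\{0,1\}^n$, let $g(x)=(\mathrm{LO}(x),\mathrm{TZ}(x))$ count the leading ones and trailing zeros. Both are maximized. One vector strictly dominates another if the two differ and the first is at least as large in both coordinates. The Pareto-optimal strings are $\pi_k=1^k0^{n-k}$, and the indices $k\in\{0,\dots,n\}$ are called *slots*. We write
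$$N=n+1,\qquad d_k=1+\min\{k,n-k\}.$$

### 2.2 One-Bit Prior Noise and the Two Evaluation Strategies

Each evaluation of $x$ is independently *corrupted* with probability $p$. It then returns the value of $x$ with one uniformly chosen bit flipped, and otherwise it returns $g(x)$. The string $x$ itself does not change.

With *reevaluation*, all parents and offspring are evaluated before every survival step. With *no reevaluation*, an individual keeps the value observed at its creation.

An individual with observed value $(k,n-k)$ is a *representative* of $k$. It is *correct* if it equals $\pi_k$, and *incorrect* otherwise.

### 2.3 The NSGA-II

The population size is $\mu=2N$ unless stated otherwise. The initial population $P_0$ is evaluated and sorted. Generation $t$ creates $\mu$ offspring in $\mu/2$ independent *rounds*, each with three steps.

1. Two independent binary tournaments choose parents $x,y$. A tournament samples twice, uniformly with replacement. It prefers lower rank, then larger crowding distance, and settles ties by a fair coin.
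2. With probability $p_c$, a uniform cut $j\in\{1,\dots,n-1\}$ gives the children $x[1..j]\,y[j{+}1..n]$ and $y[1..j]\,x[j{+}1..n]$. Otherwise the children are $x,y$.
3. Each bit of each child flips independently with probability $1/n$.

The combined population $R_t$ lists parents before offspring. It is divided into non-dominated layers $L_1,L_2,\dots$ by observed values, and each layer is sorted stably, in ascending order, by each objective. The two ends of a sort receive infinite crowding distance. Every other member receives the difference between its neighbours' values divided by the layer's range, or zero if that range is zero. The contributions of the two objectives are added.

Layers enter $P_{t+1}$ in order. The last admitted layer is truncated by crowding distance, with uniform ties. Survivors keep their ranks and distances, and their order is arbitrary. The runtime $T$ is the first $t$ for which $P_t$ contains every $\pi_k$.

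## 3 Theoretical Results on LOTZ

Throughout, $n$ is sufficiently large. Hidden constants may depend on the constants fixed in a statement. The appendices contain the full proofs.

### 3.1 No Reevaluation

**Theorem 1 (no reevaluation, upper bound).** *Consider NSGA-II without reevaluation on LOTZ, with $\mu=2n+2$ and constant $p_c\in(0,1)$. There is $C=C(p_c)$ such that, for every constant $p_*<1$, every $p\le p_*$ and every initial population,*
$$\mathbb E[T]=O(n^{2s+1}),\qquad s=\max\Big\{1,\frac{Cp_*^2}{(1-p_*)^4}\Big\}.$$
*In particular, $\mathbb E[T]=O(n^3)$ when $p$ is below a sufficiently small constant.*

*Proof sketch.* After $O(n^3)$ expected generations, every slot has two representatives. At constant noise, we do not try to make all slots correct at a prescribed time. Instead, each slot without a correct representative receives weight $d_k^{-2}$, and we follow a large negative power $W^{-s}$ of the total weight, shifted away from zero. Repairs contribute drift proportional to $s$. New errors cost only a term proportional to $\sqrt s$, because the potential cannot fall below zero. For large $s$, repairs prevail. See Appendix C. □

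### 3.2 Reevaluation

**Theorem 2 (reevaluation, upper bounds).** *Consider NSGA-II with reevaluation on LOTZ, with $\mu=2n+2$ and constant $p_c\in(0,1)$.*

*(a) For every constant $\delta>0$ there are $c,C>0$ such that $p\le c/\sqrt n$ implies $\mathrm P[T\le Cn^2]\ge1-\delta$, from every state whose population contains a Pareto-optimal string.*

*(b) There is $c'>0$ such that $p\le c'/n$ implies $\mathbb E[T]=O(n^2)$, from every initial population.*

*Proof sketch.* A Pareto-optimal string is cloned with constant probability per generation, so losing it usually takes two noise events close together. It is therefore lost at rate $O(p^2)$, while it creates its neighbours at rate $\Omega(1/n)$. A coupling with oriented percolation shows that it spreads over most of the front. Crossover then fills the remaining gaps, and a second-moment argument finds a generation with no gap at all. For (b), we show that the first Pareto-optimal string appears in $o(n^2)$ expected generations. See Appendix D. □

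**Theorem 3 (reevaluation, lower bound).** *Fix constants $p_0\in(0,1]$ and $\Gamma>1$. Consider NSGA-II with reevaluation on LOTZ, with even $\mu\in(n,\Gamma n]$, any $p_c\in[0,1]$, any $p\in[p_0,1]$ and any rule for truncating the last admitted layer. Let $P_0$ be uniform, or let it miss at least $n/2$ Pareto-optimal strings. There is $c=c(p_0,\Gamma)>0$ such that, with probability at least $1-e^{-cn}$, every $P_t$ with $t\le e^{cn}$ misses at least $cn$ Pareto-optimal strings.*

*Proof sketch.* Let $h=\lceil\eta n\rceil$ for a small constant $\eta$. Selection either keeps every individual whose observed objectives are both at least $h$, or discards every individual whose observed objectives are both below $h$. Near coverage, the first alternative adds $\Omega(n)$ copies of central Pareto-optimal strings, so it cannot persist. The second leaves $\Omega(n)$ slots empty, and these cannot all be refilled in constantly many generations. See Appendix E. □

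### 3.3 Comparing Evaluation Strategies

Theorem 3 of Anonymous (2027) states the following for reevaluation, $\mu=2n+2$, constant $p_c<1$ and uniform initialization. There are constants $c_0,C_2,p_{\max}>0$ such that
$$\mathrm P\big[T>e^{c_0p^2n}\big]\ge\tfrac12\qquad\text{whenever } C_2/n\le p^2\le p_{\max}^2.\tag{1}$$

**Corollary 1.** *Fix constants $p_c\in(0,1)$ and $p_*<1$. Let $\mu=2n+2$, let $P_0$ be uniform, and let $p=\omega(\sqrt{\log n/n})$ with $p\le p_*$. Then $\mathbb E[T]$ is polynomial without reevaluation and $e^{\Omega(p^2n)}$, hence superpolynomial, with reevaluation. For every constant $p\in(0,1)$, the gap is exponential.*

*Proof.* The upper bound is Theorem 1. For the lower bound, use (1) if $p\le p_{\max}$, and Theorem 3 with $p_0=p_{\max}$ otherwise. □

The corollary includes $p=1/2$, the level at which Anonymous (2027) observed the gap experimentally. Moreover, the proof of (1) uses uniform initialization only to ensure that linearly many slots are initially missing. It therefore also applies to a start with a single Pareto-optimal string. The noise range in Theorem 2(a) is thus optimal up to a factor $O(\sqrt{\log n})$.

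## 4 Conclusion

For NSGA-II on LOTZ with $\mu=2n+2$ and constant $p_c\in(0,1)$, reevaluation turns polynomial expected runtime into exponential expected runtime at every constant one-bit noise level in $(0,1)$.

Three questions remain. With reevaluation and $p$ between order $1/n$ and order $1/\sqrt n$, we have not bounded the time to find the first Pareto-optimal string. A factor $\sqrt{\log n}$ separates Theorem 2(a) from the superpolynomial range. Finally, we have not shown that the degree in Theorem 1 must grow as $p_*\to1$.

## References

Anonymous. To reevaluate or not: A theoretical study of NSGA-II under noise. Submitted to ICLR, 2027.

D. Antipov and B. Doerr. Evolutionary algorithms are significantly more robust to noise when they ignore it. In *IJCAI*, pp. 8842–8849, 2025.

C. Bian and C. Qian. Better running time of the non-dominated sorting genetic algorithm II (NSGA-II) by using stochastic tournament selection. In *PPSN*, pp. 428–441, 2022.

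D.-C. Dang, A. Opris, B. Salehi, and D. Sudholt. Analysing the robustness of NSGA-II under noise. In *GECCO*, pp. 642–651, 2023.

K. Deb, A. Pratap, S. Agarwal, and T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation*, 6(2):182–197, 2002.

M. Dinot, B. Doerr, U. Hennebelle, and S. Will. Runtime analyses of multi-objective evolutionary algorithms in the presence of noise. In *IJCAI*, pp. 5549–5557, 2023.

B. Doerr. Probabilistic tools for the analysis of randomized optimization heuristics. In *Theory of Evolutionary Computation*, pp. 1–87. Springer, 2020.

R. Durrett. Oriented percolation in two dimensions. *Annals of Probability*, 12(4):999–1040, 1984.

T. E. Harris. Contact interactions on a lattice. *Annals of Probability*, 2(6):969–988, 1974.

J. He and X. Yao. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence*, 127(1):57–85, 2001.

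M. Laumanns, L. Thiele, and E. Zitzler. Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions. *IEEE Transactions on Evolutionary Computation*, 8(2):170–182, 2004.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

D. Sudholt. Analysing the robustness of evolutionary algorithms to noise: Refined runtime bounds and an example where noise is beneficial. *Algorithmica*, 83:976–1011, 2021.

W. Zheng and B. Doerr. Mathematical runtime analysis for the non-dominated sorting genetic algorithm II (NSGA-II). *Artificial Intelligence*, 325:104016, 2023.

## A Probabilistic Tools

We use Chernoff bounds (see Doerr, 2020) and two further standard results.

- *Bounded differences* (McDiarmid, 1989). A function of $m$ independent variables, each affecting it by at most $a$, falls $x$ below its mean with probability at most $e^{-2x^2/(ma^2)}$.
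- *Additive drift* (He & Yao, 2001). If a process in $[0,B]$ has conditional expected increase at least $\delta$ per step before a stopping time $\tau$, then $\mathbb E[\tau]\le B/\delta$.

The next lemma is the classical contour argument (see Durrett, 1984), adapted to a rectangle.

**Lemma 1.** *Let $H\in\{3n,3n+1\}$. Take as sites the points $(k,i)\in\{0,\dots,n\}\times\{0,\dots,H\}$ with $k+i$ of a fixed parity, with arcs $(k,i)\to(k\pm1,i+1)$. Close each site independently with probability at most $\varepsilon$. For sites $o$ in row $0$ and $z$ in row $H$, the probability that no directed path of open sites joins $o$ to $z$ is at most*
$$\varepsilon+\sum_{L\ge1}18L^2\,4^L\varepsilon^{L/6}.$$
*This bound tends to zero with $\varepsilon$.*

*Proof.* Suppose that $z$ is open but there is no such path. Let $A$ be the set reachable from $o$ along arcs with open tails. Then $z\notin A$, and every arc leaving $A$ has a closed tail.

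Let $B$ be the undirected component of $z$ in the complement of $A$. Both $B$ and its complement are connected, so the edges between them form a minimal cut. All these edges join $A$ to $B$. By planar duality, they are crossed by a self-avoiding path of diagonal steps through points of the other parity. This path joins the two parts into which $o$ and $z$ divide the boundary of the rectangle.

Traverse the path from the left part to the right part, and let $L$ be its length. The set $A$ lies on its right-hand side. Hence every step that increases the first coordinate crosses an arc directed from $A$ to $B$.

The total horizontal displacement is nonnegative unless the path joins the bottom and top rows. In that case $L\ge3n$, so the displacement is at least $-L/3$. Thus at least $L/3$ steps increase the first coordinate. Each site is the tail of at most two arcs, so the path determines at least $L/6$ closed sites.

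If $L<n$, the path cannot join opposite sides, so it starts within distance $L$ of $o$ or $z$ in each coordinate. If $L\ge n$, there are at most $8n+2$ possible starts. In both cases there are at most $18L^2$ starts. A union bound over paths finishes the proof. □

## B Auxiliary Lemmas for LOTZ

Appendices B–D assume $\mu=2N$. A *block* consists of all individuals with the same observed value. We call the first and last members of each block of $L_1$ *anchors*. A slot $k$ is *alive* at time $t$ if the sort that produced $P_t$ had an anchor that is a correct representative of $k$. Otherwise it is *dead*.

We use the following elementary facts. For (F1)–(F3), see Anonymous (2027, Appendix B); (F3) goes back to Bian & Qian (2022).

- **(F1)** Representatives lie in $L_1$. An incorrect representative of $k$ is a Hamming neighbour of $\pi_k$. A given neighbour becomes one with probability $p/n$ per evaluation.
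- **(F2)** If $g(x)=(a,b)$, a single flip can increase an objective only at the *productive* positions $a+1$ and $n-b$. If $x$ is not Pareto-optimal, then $a+b\le n-2$, and flipping bit $a+1$ increases the objective sum.
- **(F3)** Distinct values in $L_1$ differ in both coordinates. The anchors are exactly the members of $L_1$ with positive crowding distance. There are at most $\mu$ of them, so they all survive.
- **(F4)** A string has at most two Pareto-optimal neighbours, since the $\pi_k$ have distinct numbers of ones. Mutation flips exactly a prescribed set of $j$ bits with probability at least $n^{-j}/4$.

Zheng & Doerr (2023) analysed tournaments by counting individuals with large crowding distance. A count of this kind gives a bound for every anchor in every population.

**Lemma 2.** *In one tournament:*

*(a) Every individual wins with probability at most $2/\mu$. A set of $j$ individuals supplies the winner with probability at least $(j/\mu)^2$. An individual that beats or ties with $j$ individuals, itself included, wins with probability at least $j/\mu^2$.*

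*(b) Every anchor wins with probability at least $1/(4\mu)$.*

*Proof.* Part (a) follows by counting ordered pairs of samples.

For (b), we may assume that the anchor has finite crowding distance. Then the objective ranges $\Delta_1,\Delta_2$ of $L_1$ lie in $[1,n]$. Every finite anchor distance has the form $i/\Delta_1+j/\Delta_2$ with integers $i,j\ge1$. An individual that beats our anchor therefore has infinite distance, or has $i+j\ge3$ and distance at least $3/n$.

At most four members of $L_1$ have infinite distance. The finite distances sum to at most 4, because each gap of each sort is counted at most twice. So at most $4n/3+4\le3\mu/4$ individuals beat our anchor. Apply (a). □

Given the history up to $P_t$, let $\alpha_k$ be the probability that the first offspring of a round equals $\pi_k$. Put $q_k(t)=1-e^{-N\alpha_k/2}$. For every set $A$ of slots,
$$\mathrm P[\text{some offspring equals }\pi_k\text{ with }k\in A]\ \ge\ 1-\Big(1-\sum_{k\in A}\alpha_k\Big)^N\ \ge\ 1-\prod_{k\in A}(1-q_k(t)).\tag{2}$$

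**Lemma 3.** *There is $\kappa=\kappa(p_c)\in(0,1)$ such that:*

*(a) $q_k(t)\ge\kappa$ if $k$ is alive;*

*(b) $q_k(t)\ge\kappa/n$ if some anchor is within Hamming distance one of $\pi_k$;*

*(c) $q_k(t)\ge\kappa ij/n^2$ if $i$ slots below $k$ and $j$ slots above $k$ are alive.*

*Proof.* Select the anchor first, skip crossover and apply the required mutation. This gives $\alpha_k\ge(1-p_c)/(16\mu)$ in (a) and $\alpha_k\ge(1-p_c)/(16\mu n)$ in (b).

For (c), select a correct anchor above $k$, then one below $k$, cut at $k$ and flip no bit. This gives $\alpha_k\ge ijp_c/(64\mu^2n)$. Finally, use $1-e^{-x}\ge x/2$ on $[0,1]$. □

## C Proof of Theorem 1: Upper Bound without Reevaluation

Steps 1 and 2 follow Anonymous (2027, Appendix C), with Lemma 2 saving a factor $n$. Steps 3–5 replace the epoch analysis of that paper. One-generation estimates are conditional on the history.

**Step 1: two representatives per slot.** Add the largest stored objective sum to $\sum_k\min\{2,\text{number of representatives of }k\}$. By (F3), this quantity never decreases, and it is at most $n+2N$.

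Suppose it is smaller. If no slot is represented, take an anchor with largest stored sum. By (F2), it is within two flips of a string whose sum exceeds that stored sum. Otherwise some slot $k$ has fewer than two representatives while $k$ or a neighbour is represented. Then an anchor is within two flips of $\pi_k$.

By Lemma 2, the $N$ rounds create the required string with an uncorrupted evaluation with probability $\Omega(n^{-2})$. After $O(n^3)$ expected generations, the population therefore consists of exactly two representatives per slot. They are all anchors, and this structure persists. We restart the clock here.

**Step 2: errors and repairs.** Let $J=\{k-2,\dots,k+3\}\cap\{1,\dots,n\}$. A representative of $j$ with $|j-k|\ge3$ differs from $\pi_k$ in at least two positions of $J$. So an offspring can be a neighbour of $\pi_k$ only if one of the following occurs:

- a parent represents a slot within distance two of $k$;
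- the cut splits $J$;
- mutation flips a bit of $J$.

The total probability is at most $40/\mu+5/(n-1)+6/n\le32/n$. By (F1), the expected number of new incorrect representatives of $k$ in a generation is at most
$$\beta=100p/n.$$

Let $\mathcal L_k$ be the event that at least one appears. Without $\mathcal L_k$, an alive slot $k$ stays alive, since its block has at most one incorrect member. Without $\mathcal L_k$, a dead slot is revived by any new correct representative, since the last member of its block is then a correct offspring.

Let $\mathcal E$ be the event that no $\mathcal L_k$ occurs. Condition on the offspring strings and specify one offspring. By (F4), the probability that $\mathcal E$ occurs and that this offspring is uncorrupted is at least
$$(1-p)(1-2/n)^\mu\ge\theta:=(1-p_*)e^{-5}.\tag{3}$$

**Step 3: linearly many slots are alive.** Let $G_t$ count the alive slots, and put $\rho=\theta\kappa/25600$. Let $\Lambda$ count the new incorrect representatives of alive slots, so that $G_{t+1}\ge G_t-\Lambda$. The independent rounds each contribute at most 2 to $\Lambda$. Since $e^x\le1+4x$ on $[0,2]$, we have $\mathbb E[e^\Lambda]\le e^{4\beta G_t}$.

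Suppose $G_t\le2\rho n$. At least $N/2$ slots are dead, and Lemma 3(b) applies to each. By (2) and (3), with probability at least $\theta(1-e^{-\kappa/2})\ge\theta\kappa/4$, the event $\mathcal E$ occurs and some slot is revived. Thus
$$\mathbb E\big[e^{-(G_{t+1}-G_t)}\big]\le e^{\theta\kappa/32}-(1-e^{-1})\frac{\theta\kappa}4\le1-\frac{\theta\kappa}{16}.$$
If $G_t>2\rho n$, then $\mathbb E[e^{-G_{t+1}}]\le e^{-G_t+4\beta N}=O(e^{-2\rho n})$. Iterating the two bounds gives
$$\mathbb E[e^{-G_t}]\le(1-\theta\kappa/16)^t+O(e^{-2\rho n}).$$
By Markov's inequality,
$$\mathrm P[G_t<\rho n]=O(e^{-\rho n})\qquad\text{for all }t\ge n.\tag{4}$$

**Step 4: the potential.** Define
$$W_t=n^{-2}+\sum_{k\text{ dead}}d_k^{-2}\in[n^{-2},4],\qquad\Phi_t=W_t^{-s}.$$
Suppose that $G_t\ge\rho n$ and that some slot is dead. Write $W=W_t$, and let $d_*$ be the least $d_k$ of a dead slot. Then $d_*\ge W^{-1/2}$, and the dead slots have total weight at least $W/2$.

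Every dead slot has at least $d_*-1$ alive slots on each side, and at least $\rho n/2$ on one side. Lemma 3(b) and (c) give
$$q_k(t)\ge\max\Big\{\frac\kappa n,\frac{\kappa\rho(d_*-1)}{2n}\Big\}\ge\frac{\kappa\rho}{4n\sqrt W}.$$
Let $V$ be the total weight of the slots revived in this generation. By (2) and (3),
$$\mathbb E[V\mathbf 1_{\mathcal E}]\ge\frac{\theta\kappa\rho\sqrt W}{8n}.$$

On $\mathcal E$, we have $W_{t+1}=W-V$. In all cases, $W_{t+1}\le W+\sum_k\mathbf 1_{\mathcal L_k}d_k^{-2}$. Since $(1+x)^{-s}\ge\max\{0,1-sx\}$ for $x>-1$,
$$\frac{\Phi_{t+1}}{\Phi_t}\ge1+\frac{sV}{W}\mathbf 1_{\mathcal E}-\sum_k\mathbf 1_{\mathcal L_k}\min\Big\{1,\frac{s}{Wd_k^2}\Big\}.$$
Each value of $d_k$ occurs at most twice, and integral comparison gives $\sum_{d\ge1}\min\{1,x^2/d^2\}\le2x$. Therefore
$$\mathbb E[\Phi_{t+1}-\Phi_t]\ge\frac{\Phi_t}{n\sqrt W}\Big(\frac{s\theta\kappa\rho}{8}-400p\sqrt s\Big).$$

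The product $\theta\kappa\rho$ equals $(1-p_*)^2$ times a constant depending only on $p_c$. So a suitable $C(p_c)$ ensures $\sqrt s\ge6400p_*/(\theta\kappa\rho)$. The bracket is then at least $s\theta\kappa\rho/16$. Since $W\le4$, the drift is $\Omega(1/n)$.

**Step 5: conclusion.** Wait $n$ generations, and then stop as soon as all slots are alive or $G_t<\rho n$. As $\Phi_t\le n^{2s}$, additive drift bounds the expected additional time by an integer $B=O(n^{2s+1})$. We therefore stop within $2B$ further generations with probability at least $1/2$.

By (4), the probability of seeing $G_t<\rho n$ in these generations is $o(1)$. So $n+2B$ generations cover the front with probability at least $1/3$, from every state with the structure of Step 1. Repeating this interval proves the theorem. □

## D Proof of Theorem 2: Upper Bounds with Reevaluation

Put $\bar p=c/\sqrt n\ge p$ and $\lambda=30\bar p$. Let $y_k(t)\in\{0,1,2\}$ count the anchors that are correct representatives of $k$. Thus $k$ is alive exactly when $y_k(t)>0$.

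### D.1 Coupling with Independent Chains

**Lemma 4.** *On an extended probability space there are mutually independent variables $U_{k,t}\sim\mathrm{Unif}[0,1]$ and $\xi_{k,t}\sim\mathrm{Poi}(\lambda)$, those of generation $t$ being independent of the past, with the following property. In each generation, except with probability $e^{-\Omega(n)}$, all slots satisfy*
$$y_k(t+1)\ge\min\big\{2,\ y_k(t)+\mathbf 1[U_{k,t}\le q_k(t)]\big\}-\xi_{k,t}.\tag{5}$$

*Proof.* *Variation.* Extend the $N$ rounds to an infinite independent sequence, and draw an independent $N'\sim\mathrm{Poi}(N/2)$. For each $k$, count the rounds among the first $N'$ whose first offspring equals $\pi_k$. These counts are independent Poisson variables, positive with probabilities $q_k(t)$.

Using extra randomness, write the events that they are positive as $\{U_{k,t}\le q_k(t)\}$, with independent uniform $U_{k,t}$. Except with probability $e^{-\Omega(n)}$, we have $N'\le N$. The counted offspring then really exist.

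*Noise.* For each $k$, mark two copies of $\pi_k$ in $R_t$, or all copies if there are fewer. Charge $k$ once for each corrupted marked copy of $\pi_k$, and once for each incorrect representative of $k$.

If $u$ marked copies are uncorrupted, the block of $(k,n-k)$ has at least $u$ anchors. Each incorrect representative occupies at most one of these positions. Hence (5) holds with the number of charges in place of $\xi_{k,t}$.

Reveal the indicators of all possible charges, one individual at a time.

- For a marked individual, first reveal whether it is corrupted. Then reveal whether it represents each adjacent slot. Every conditional probability is at most $\max\{p,1/(n-1)\}\le\bar p$.
- An unmarked individual has at most two indicators by (F4). Each has conditional probability at most $2\bar p/n$.

So the indicators can be dominated by independent Bernoulli variables with these bounds as parameters. For each slot, the parameters sum to at most $2\bar p+4\bar p+4\mu\bar p/n\le15\bar p$.

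A Bernoulli variable with parameter $x\le1/2$ is dominated by $\mathrm{Poi}(2x)$. Summing, and adding independent Poisson variables, gives independent $\xi_{k,t}$ of mean exactly $\lambda$. Their conditional joint law does not depend on the past or on the variation step. □

For $r\in(0,\kappa]$, the *$r$-chain of slot $k$* is the Markov chain on $\{0,1,2\}$ given by
$$Y_{t+1}=\big(\min\{2,Y_t+\mathbf 1[U_{k,t}\le q(Y_t)]\}-\xi_{k,t}\big)^+,\qquad q(0)=r,\quad q(1)=q(2)=\kappa.$$
Chains of different slots with deterministic starts are independent. Lemma 3(a) and induction give the following rule.

**Comparison rule.** *Suppose (5) holds and the chain starts at a value at most $y_k$. Then $y_k(t)\ge Y_t$ persists as long as $q_k(t)\ge r$ whenever $k$ is dead.*

**Lemma 5.** *Put $w_1=2\lambda/\kappa$ and $\zeta=\lambda w_1+\lambda^2=O(c^2/n)$. From any initial state, an $r$-chain satisfies*
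$$\mathrm P[Y_t=0\text{ for some }t\in[u,u+v]]\le e^{-ru/2}+\zeta(2/r+v).$$
*From a positive initial state, it hits $0$ within $v$ steps with probability at most $w_1+\zeta v$.*

*Proof.* Let $w(0)=1$, $w(1)=w_1$ and $w(2)=0$. We have $\mathrm P[\xi\ge1]\le\lambda$ and $\mathrm P[\xi\ge2]\le\lambda^2$. From the states $2$, $1$ and $0$, the expected next weights are therefore at most
$$\zeta,\qquad \zeta+(1-\kappa)w_1+\lambda,\qquad 1-r+r(w_1+\lambda).$$
Each is at most $(1-r/2)w(Y_t)+\zeta$. Hence $\mathbb E[w(Y_u)]\le e^{-ru/2}+2\zeta/r$. Moreover, $w(Y_t)-\zeta t$ is a supermartingale. Optional stopping gives both claims. □

### D.2 Covering the Front from One Optimum

We prove Theorem 2(a). A Pareto-optimal string in the population makes its slot alive after one generation with probability at least $1-p-2\mu p/n=1-o(1)$. We may therefore assume that a slot $k_0$ is alive at time 0.

Fix a small $\varepsilon>0$, and put $r_0=\kappa/(16n)$ and $\ell=Kn$. Choose first the integer $K$ large and then $c$ small, so that
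$$e^{-r_0\ell/2}\le\varepsilon/2,\qquad w_1+\zeta(2/r_0+3\ell)\le\varepsilon/2.\tag{6}$$
We write $o_\varepsilon(1)$ for quantities that tend to zero with $\varepsilon$, uniformly in large $n$.

Inequality (5) holds throughout the first $(3n+4)\ell$ generations with probability $1-o(1)$. All probabilities for the chains are computed without conditioning on this or any other success event. Failure probabilities are added at the end.

**Step 1: spreading by mutation.** We use the time-block comparison familiar from the contact process of Harris (1974). Let $I_i=[i\ell,(i+1)\ell]$.

For $i\ge1$ and $k+i\equiv k_0\pmod 2$, call the site $(k,i)$ *open* if the $r_0$-chain of $k$, started from 0 at time $(i-1)\ell$, is positive throughout $I_i$. Call $(k_0,0)$ open if its chain, started from 1 at time 0, is positive throughout $I_0$. Declare the other sites of row 0 open.

By the parity condition, different sites use disjoint sets of variables. By Lemma 5 and (6), each is closed with probability at most $\varepsilon$.

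If an open path joins $(k_0,0)$ to $(k,i)$, then $k$ is alive throughout $I_i$. Indeed, by induction a neighbour of $k$ is alive throughout $I_{i-1}$. So $q_k\ge r_0$ there by Lemma 3(b), and the comparison rule applies. It continues to apply during $I_i$, where the chain is positive.

The time $t_1=(3n+1)\ell$ belongs to both $I_{3n}$ and $I_{3n+1}$, and each slot has a site in one of these two rows. Lemma 1 shows that each given slot is alive at $t_1$ with probability $1-o_\varepsilon(1)$. By the second part of Lemma 5, it also stays alive throughout $[t_1,t_1+3\ell]$ with probability $1-o_\varepsilon(1)$.

Apply Markov's inequality to the number of slots for which this fails. With probability $1-o_\varepsilon(1)$, slots $0$ and $n$, and at least $n/2$ slots in total, are alive throughout this interval. On this event, Lemma 3(c) gives $q_k\ge\kappa/(4n)\ge r_0$ for every dead slot.

**Step 2: parents near both ends.** Start the $r_0$-chains of all slots from 0 at time $t_1$. Call a slot *steady* if its chain is positive throughout $[t_1+\ell,t_1+3\ell]$. Slots are steady independently, each with probability at least $1-\varepsilon$.

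The probability that, for some $d$, at least half of the first $d$ slots or of the last $d$ slots are not steady is at most
$$2\sum_{d\ge1}2^d\varepsilon^{d/2}=o_\varepsilon(1).$$
Outside the failure events so far, steady slots are alive throughout $[t_1+\ell,t_1+3\ell]$. During this interval, a dead slot has $0<k<n$, and Lemma 3(c) gives
$$q_k(t)\ge\frac{\kappa k(n-k)}{4n^2}\ge r_0d_k.\tag{7}$$

**Step 3: simultaneous coverage.** For each $k$, start its $(r_0d_k)$-chain $Y^k$ from 0 at time $t_1+\ell$. For $t\in[t_1+2\ell,t_1+3\ell)$, let $A_t$ be the event that all these chains are positive. By (7) and the comparison rule, it suffices to show that some $A_t$ occurs.

Lemma 5 and (6), which implies $r_0/2\ge1/\ell$, give
$$\mathrm P[Y^k_t=0]\le\frac\varepsilon{d_k},\qquad \mathrm P[Y^k_t=Y^k_{t+u}=0]\le\frac\varepsilon{d_k}\Big(e^{-d_ku/\ell}+\frac\varepsilon{d_k}\Big).$$
Any events $B,B'$ of probability at most $1/2$ satisfy
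$$\frac{\mathrm P[B^c\cap B'^c]}{\mathrm P[B^c]\,\mathrm P[B'^c]}\le1+4\mathrm P[B\cap B'].$$
For $0\le u<\ell$ we also have
$$\sum_{d=1}^n\frac{e^{-du/\ell}}d\le\ln\frac{4\ell}{u+1}.$$
For $u=0$ this is the harmonic bound. For $u\ge1$ the sum is at most $-\ln(1-e^{-u/\ell})\le\ln(2\ell/u)$.

Multiplying over the independent chains now yields
$$\frac{\mathrm P[A_t\cap A_{t+u}]}{\mathrm P[A_t]\,\mathrm P[A_{t+u}]}\le f(u):=e^{16\varepsilon^2}\Big(\frac{4\ell}{u+1}\Big)^{8\varepsilon}.$$
Let $S=\sum_t\mathbf 1_{A_t}/\mathrm P[A_t]$, so that $\mathbb E[S]=\ell$. Since $f\ge1$,
$$\frac{\mathbb E[S^2]}{\ell^2}\le1+\frac2\ell\sum_{u=0}^{\ell-1}(f(u)-1)\le1+2\Big(\frac{e^{16\varepsilon^2}4^{8\varepsilon}}{1-8\varepsilon}-1\Big)=1+o_\varepsilon(1).$$
By Cauchy–Schwarz, $\mathrm P[S>0]\ge\mathbb E[S]^2/\mathbb E[S^2]\ge1-o_\varepsilon(1)$.

For small enough $\varepsilon$, all failure probabilities sum to at most $\delta$. The time used is $(3n+4)\ell=O(n^2)$. This proves Theorem 2(a). □

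### D.3 Finding the First Optimum

**Lemma 6.** *For a sufficiently small constant $c'>0$ and $p\le c'/n$, the expected time until the population contains a Pareto-optimal string is $O(n^{3/2}\log n)$, from every state.*

*Proof.* Let $m_t=\min_{x\in R_t}(n-\mathrm{LO}(x)-\mathrm{TZ}(x))$. Before evaluation, choose a *leader* attaining this minimum, with true value $v=(a,b)$. Call the generation *spoiled* if the leader is corrupted or any evaluation flips a productive bit. This has probability at most $p+4\mu p/n\le10p$.

In an unspoiled generation, no observed objective exceeds the true one. Hence $v$ is a value of $L_1$, all members of its block have true value $v$, and one of them survives. So $m_{t+1}\le m_t$. If equality holds, we choose the next leader with value $v$ as well.

A *stage* with $m_t=m\ge2$ ends after the first generation that is spoiled or is followed by a smaller minimum. We claim that its length $D$ satisfies
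$$\mathbb E[D]=O(\log n+n/m),\tag{8}$$
conditionally on any history up to the creation of its first combined population. To ensure finiteness, one may apply the argument to $D$ truncated at a fixed time and then remove the truncation.

**Step 1: three types of generation.** An unspoiled generation has type A if there are more than $0.9\mu$ anchors. Otherwise it has type B if $|L_1|>\mu$, and type C if $|L_1|\le\mu$. Let $D_A$ and $D_B$ count the generations of types A and B in the stage.

After type A, more than $0.9N$ distinct values of $L_1$ survive. By (F3), at least $n/4$ survivors have $\mathrm{LO}\ge0.6n$, and at least $n/4$ have $\mathrm{TZ}\ge0.6n$. Crossing such parents with a cut in $[0.4n,0.6n]$ gives a Pareto-optimal child. The stage thus ends with probability $\Omega(1)$, and $\mathbb E[D_A]=O(1)$.

After type B, all survivors have rank 1. If at least half have observed value $v$, mutating bit $a+1$ of one of them ends the stage with probability $\Omega(1)$.

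Otherwise at least $\mu/4$ survivors exceed $v$ in one fixed objective, say LO. Select such a survivor first and an anchor of value $v$ second. Each of the $m-1$ cuts in $[a+1,n-b-1]$ gives a child with $\mathrm{LO}>a$ and $\mathrm{TZ}\ge b$. For TZ, reverse the parents. By Lemma 2, the stage ends with probability $\Omega(m/n)$. Hence $\mathbb E[D_B]=O(n/m)$.

**Step 2: the leader's value multiplies.** Let $X_t$ count the members of $R_t$ with true value $v$. In an unspoiled generation, let $X'_t$ be the size of the block of $v$, and let $X''_t\ge1$ count its survivors. We bound the three changes in logarithmic size.

*Noise.* If a fraction $\phi$ of the $X_t$ individuals is corrupted, then $\ln(X_t/X'_t)\le2\phi\ln(2\mu)$. To see this, treat $\phi\le1/2$ and $\phi>1/2$ separately. The expected loss per generation is at most $2p\ln(2\mu)=o(1)$.

*Truncation.* The loss $\ln(X'_t/X''_t)$ is zero in type C and at most $\ln(2\mu)$ in type A. In type B, a uniformly random subset of the non-anchors of $L_1$ survives, of relative size at least $1/20$. There is no loss if $X'_t\le2$.

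Otherwise $X''_t-2$ is hypergeometric, with mean $h\ge(X'_t-2)/20$ and variance at most $h$. Chebyshev's inequality gives $\mathbb E[1/X''_t]\le6/h$. By Jensen's inequality, the expected loss is $O(1)$.

*Cloning.* After type B or C, every rank-1 survivor beats or ties with all non-anchors, of which there are at least $0.1\mu$. By Lemma 2(a), $X_{t+1}-X''_t$ dominates a binomial variable of mean $(1-p_c)X''_t/80$. By the Paley–Zygmund inequality, this variable exceeds half its mean with probability $\Omega(1)$. So $\mathbb E[\ln(X_{t+1}/X''_t)]\ge\gamma$ for a constant $\gamma>0$. After type A, this gain is nonnegative.

Over the unspoiled generations of the stage, the changes telescope to at most $\ln(2\mu)$. Taking expectations gives
$$\gamma\big(\mathbb E[D]-1-\mathbb E[D_A]\big)\le(1+\mathbb E[D_A])\ln(2\mu)+O(\mathbb E[D_B])+o(1)\,\mathbb E[D].$$
Together with Step 1, this proves (8).

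**Step 3: restarts.** An *attempt* lasts until a spoiled generation, or until an unspoiled generation with $m_t=0$, which counts as success. It contains at most one stage for each $m$. By (8), its expected length is $O(n\log n)$.

A stage ends in a spoiled generation with probability at most
$$10p\,\mathbb E[D]\le C'c'\Big(\frac{\log n}n+\frac1m\Big),$$
where $C'=C'(p_c)$. For small $c'$, an attempt therefore succeeds with probability at least
$$(1-10p)\prod_{m=2}^n\Big(1-C'c'\Big(\frac{\log n}n+\frac1m\Big)\Big)\ge n^{-1/2}.$$
Both bounds hold after every history. So $O(\sqrt n)$ attempts suffice in expectation, which proves the lemma. □

*Proof of Theorem 2(b).* Wait for a Pareto-optimal string using Lemma 6. Then run for $Cn^2$ generations, using Theorem 2(a) with $\delta=1/2$. Repeat if the front has not been covered. Each repetition takes $O(n^2)$ expected generations and succeeds with probability at least $1/2$. □

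## E Proof of Theorem 3: Lower Bound with Reevaluation

Define the positive constants
$$\sigma=\frac1{16(2\Gamma)^4},\qquad\eta=\frac\sigma{24\Gamma},\qquad M=\Big\lceil\frac{4\Gamma}\eta\Big\rceil,\qquad K=\Big\lceil\frac{2\Gamma}\sigma\Big\rceil,$$
$$\varepsilon_0=\frac\eta4(p_0\eta)^M,\qquad\varepsilon_{j+1}=\frac{\varepsilon_j}2e^{-2\Gamma/\varepsilon_j}.$$
Put $h=\lceil\eta n\rceil$, and call $\pi_k$ *central* if $h\le k\le n-h$. An evaluated individual is *inner* if both observed objectives are at least $h$, and *outer* if both are below $h$.

Every inner individual strictly dominates every outer one. Therefore, under any truncation rule,
$$\text{if some outer individual survives, then all inner individuals survive.}\tag{9}$$

Let $X_t$ count the central individuals of $P_t$, with multiplicity. Let $Z_t$ count the Pareto-optimal strings missing from $P_t$.

**Step 1: four likely events.** Given any history, each of the following holds in generation $t$ with probability $1-e^{-\Omega(n)}$.

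*(E1) If $X_t\ge n/2$, at least $\sigma n$ offspring are central.*

A round selects two central parents with probability at least $(2\Gamma)^{-4}$. With or without crossover, the child taking its prefix from the parent with larger index is a Pareto-optimal string between the parents. It remains unchanged with probability at least $1/4$. The expected number of successful rounds is at least $2\sigma n$, and a Chernoff bound applies.

*(E2) At most $\sigma n/2$ central members of $R_t$ fail to be inner.*

Failure requires the noise to flip one of the first $h$ or last $h$ bits. This has probability at most $3\eta$, independently for the at most $2\Gamma n$ individuals. The mean is at most $\sigma n/4$, and a Chernoff bound applies.

*(E3) For at least $\varepsilon_0n$ slots $k<h$, every copy of $\pi_k$ in $R_t$ is outer.*

Slots with no copy count here. Given $R_t$, at least $h/2$ of these $h$ slots have at most $M$ copies. A copy is outer if the noise flips one of its last $h$ bits, which has probability at least $p_0\eta$. Different slots use independent noise. The mean number of qualifying slots is at least $2\varepsilon_0n$, and a Chernoff bound applies.

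*(E4) For every $j<K$, if $Z_t\ge\varepsilon_jn$, then $Z_{t+1}\ge\varepsilon_{j+1}n$.*

This is the occupancy argument of Anonymous (2027, Lemma 24). Let $z=Z_t$. The probabilities that one round creates each of the $z$ missing strings sum to at most 2. By Jensen's inequality, the expected number created in no round is at least
$$z(1-2/z)^{\mu/2}\ge ze^{-2\mu/z}\ge2\varepsilon_{j+1}n.$$
Changing one round changes this number by at most 2, so the bounded differences inequality applies.

**Step 2: the deficit stays linear.** A uniform $P_0$ contains a Pareto-optimal string with probability at most $\mu N2^{-n}$. So under either initialization we may assume $Z_0\ge n/2$.

For sufficiently small $c>0$, a union bound shows that this and (E1)–(E4) hold throughout the first $e^{cn}$ generations, with probability at least $1-e^{-cn}$. We work on that event.

Suppose $Z_t<\varepsilon_0n$ and $Z_{t+1}<\varepsilon_0n$. Then $X_t\ge N-2h-\varepsilon_0n\ge n/2$. By (E3), some outer individual must have survived. By (9), (E1) and (E2),
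$$X_{t+1}\ge X_t+\sigma n/2.$$
If $K+1$ consecutive populations had deficit below $\varepsilon_0n$, the last would contain more than $\Gamma n\ge\mu$ individuals. This is impossible.

Every $t\le e^{cn}$ is therefore at most $K$ generations after a time with deficit at least $\varepsilon_0n$. Applying (E4) at most $K$ times gives $Z_t\ge\varepsilon_Kn$. Reducing $c$ to at most $\varepsilon_K$ completes the proof. □
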